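# One Threshold for All: The Asymptotic Price of a Common Cutoff in Fairness-Adjusted Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness-adjusted selective inference (FASI) controls the false selection rate (FSR) in each protected group by giving each group, in effect, its own score cutoff. We determine what is lost when the cutoff must be the same for everyone. The number of groups is fixed, the calibration and test samples are i.i.d. within groups with sizes proportional to $n$, and FSR control is required for every distribution. We measure the loss near a distribution that satisfies smoothness and curvature conditions and gives all groups the same oracle cutoff. The local minimax excess proportion of indecisions is $(C_*+o(1))/\sqrt{n\log n}$. We identify $C_*$, which for two groups is an explicit multiple of Bernstein's constant. In the same setting FASI loses at most $n^{-3/4+o(1)}$, while imposing its strictest cutoff on everyone loses order $n^{-1/2}$. At the central distribution alone, the smallest possible loss is $n^{-2/3+o(1)}$, and no common-threshold rule attains both this rate and the minimax rate.

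## 1 Introduction

A classifier that may abstain can promise that few of its definitive decisions are wrong. Rava, Sun, James and Tong (2021) ask that this promise hold within each protected group. Their FASI algorithm converts confidence scores to R-values and compares all R-values with one level $\alpha$.

Those authors note that different cutoffs for different groups may be regarded as discriminatory, and they present the single cutoff for R-values as an advantage. They also show that it is equivalent to group-specific cutoffs for the original scores. Two applicants with the same score can therefore receive different decisions. Can the guarantee be kept with one cutoff for the scores themselves?

If the groups need different cutoffs in the population, a common cutoff has an obvious cost. We study the most favorable case, in which they need the same one. This includes identically distributed groups. An oracle then gives up nothing, so any cost is purely statistical.

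The natural approach is to calibrate a cutoff in each group and impose the strictest. With $n$ calibration points this loses a fraction of order $n^{-1/2}$ of the decisions, because a minimum of noisy estimates is biased. It turns out that this loss can be reduced, but only by a factor of order $\sqrt{\log n}$.

We make three contributions, all in the i.i.d. setting of Section 2. The statements about power use Assumption 1.

First, we prove that every common-threshold rule with distribution-free group-wise FSR control has local worst-case loss at least $(C_*-o(1))/\sqrt{n\log n}$. The rule may be randomized and may use the scores and group labels of the whole test set. FASI loses at most $n^{-3/4+o(1)}$, so the gap is polynomial.

Second, we construct a rule that attains $C_*$ without knowing the distribution. It controls both the group-wise and the overall FSR in finite samples.

Third, we show that a rule aimed at the central distribution alone still loses $n^{-2/3+o(1)}$ at best. Any rule with the minimax rate pays that full rate at the central distribution.

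Section 2 formulates the problem. Section 3 gives the algorithm, the theory and related work. Section 4 works out an example, and Section 5 discusses limitations. All proofs are in the Supplement.

## 2 Problem Formulation

### 2.1 Common-threshold rules

Fix a trained classifier, a class to be selected and a level $\alpha\in(0,1)$. Let $S\in[0,1]$ be one minus the confidence score, so that small values are selected. Let $Z=1$ if the individual does not belong to the class, and $Z=0$ otherwise.

There are $K\ge2$ groups. Group $a$ has $n_a=\nu_an$ calibration pairs $(S,Z)$ and $m_a=\mu_an$ test pairs, with common law $Q_a$. All pairs are independent, and the test values of $Z$ are unobserved. The positive rationals $\nu_a,\mu_a$ are fixed, with $\sum_a\nu_a=1$. Write $\pi_a=\mu_a/\sum_b\mu_b$ and

$$F_a^Q(t)=Q_a(S<t),\qquad H_a^Q(t)=\mathbb E_{Q_a}\{(Z-\alpha)\mathbb I(S<t)\},\qquad F^Q=\sum_a\pi_aF_a^Q .$$

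Thus $\alpha+H_a^Q/F_a^Q$ is the marginal FSR of group $a$. The test-sample versions of these functions are $\hat F_a,\hat H_a,\hat F$. The false selection proportion $\mathrm{FSP}_a(t)$ equals $\alpha+\hat H_a(t)/\hat F_a(t)$, or $0$ if $\hat F_a(t)=0$.

A *common-threshold rule* is a possibly randomized function $\tau\in[0,1/2]$ of the calibration pairs, the test scores and all group labels. It selects the test individuals with $S<\tau$ and leaves the others undecided. The cap $1/2$ is the one used by FASI. The rule is *valid* if

$$\mathrm{FSR}_a=\mathbb E_Q\,\mathrm{FSP}_a(\tau)\le\alpha\quad\text{for all }a\text{ and all }Q=(Q_1,\dots,Q_K).$$

Its expected proportion of indecisions (EPI) is $1-\mathbb E_Q\hat F(\tau)$. We compare it with an oracle that also uses a common cutoff, namely $t(Q)=\sup\{t\le1/2:\max_aH_a^Q(t)\le0\}$. The *regret* is the excess EPI,

$$\mathrm{Reg}(\tau;Q)=F^Q(t(Q))-\mathbb E_Q\hat F(\tau).$$

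### 2.2 Groups with the same oracle cutoff

We evaluate regret near a fixed $P=(P_1,\dots,P_K)$. Functions without a superscript refer to $P$, and $\eta_a(s)=P_a(Z=1\mid S=s)$.

**Assumption 1.** There are $t^*\in(0,1/2)$ and $c_0>0$ such that the following hold for every $a$.

(a) Under $P_a$, the score has no atoms and $F_a(t)>0$ for $t>0$. Near $t^*$, the density $F_a'$ and the function $\eta_a$ are continuously differentiable, and $f_a=F_a'(t^*)>0$.

(b) $H_a(t^*)=0$, $s_a=H_a'(t^*)>0$, and $H_a>0$ on $(t^*,1]$.

(c) With $f=\sum_a\pi_af_a$ and $\lambda_a=fF_a(t^*)/s_a$, we have $\lambda_a\alpha<F(t^*)$ and

$$F(t)-F(t^*)\le\lambda_a\frac{H_a(t)}{F_a(t)}-c_0(t-t^*)^2,\qquad 0<t\le1/2 .$$

Part (b) says that all groups have oracle cutoff $t^*$. Part (c) says that the selection rate, plotted against the marginal FSR, curves below its tangent at level $\alpha$. In the population it excludes gains from randomizing the cutoff. It holds, for instance, if each marginal FSR is a strongly convex function of the selection rate that tends to zero with that rate.

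Put $\ell=\log n$. The local worst-case regret is

$$\mathcal R_n(\tau)=\sup_{Q\in\mathcal N_n}\mathrm{Reg}(\tau;Q),\qquad \mathcal N_n=\Big\{Q:\ \max_a\|dQ_a/dP_a-1\|_\infty\le\ell^3/\sqrt n\Big\}.$$

Define $\xi_a=\{Z-\eta_a(S)\}\mathbb I(S<t^*)$, $\zeta_a=\{\eta_a(S)-\alpha\}\mathbb I(S<t^*)$ and

$$v_a=\frac{\mathbb E_{P_a}\xi_a^2}{\nu_a}+\frac{\mathbb E_{P_a}\zeta_a^2}{\nu_a+\mu_a}>0,\qquad\sigma_a=\frac{\sqrt{v_a}}{s_a}.$$

The quantity $\sigma_a/\sqrt n$ plays the role of a standard error for the cutoff of group $a$.

We write $\tilde O(x)$ for a quantity bounded in absolute value by $C\ell^Cx$. Constants may depend on $\alpha,K,\nu,\mu$ and, where Assumption 1 is used, on $P$. They never depend on $Q$.

### 2.3 An approximation constant

For $\sigma\in(0,\infty)^K$ let $M_\sigma(x)=\max_a\sigma_ax_a$. The *spectrum* of a function is the support of its Fourier transform, taken as a tempered distribution. Define

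$$B(\sigma)=\inf\big\{\|g-M_\sigma\|_\infty:\ g:\mathbb R^K\to\mathbb R\text{ has spectrum in the closed unit ball}\big\}.$$

Lemma 1 shows that $0<B(\sigma)<\infty$. Bernstein's constant $\beta_*=0.28016\ldots$ is the uniform distance on $\mathbb R$ from $|x|$ to the entire functions of exponential type at most one (see Varga and Carpenter, 1985; Lubinsky, 2007). For two groups, $B(\sigma)=\beta_*\sqrt{\sigma_1^2+\sigma_2^2}/2$.

## 3 Methodology

### 3.1 A bias-corrected common threshold

Let $G\sim N(0,I_K)$. The algorithm takes an amplitude $A\in[n^{1/6},n^{1/4}]$ and smooth *corrections* $\delta_\sigma:\mathbb R^K\to\mathbb R$. We require, uniformly over $\sigma\in(0,\ell^2]^K$, that

$$\begin{gathered}b_\sigma(\theta):=\mathbb E\,\delta_\sigma(\theta+G)-M_\sigma(\theta)\ge0\quad\text{for all }\theta,\\ \|\delta_\sigma-M_\sigma\|_\infty+\|\nabla^2\delta_\sigma\|_\infty+\|\nabla^3\delta_\sigma\|_\infty=\tilde O(A).\end{gathered}\tag{1}$$

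Set $D=e^{\sqrt\ell}$ and $w=DA/\sqrt n$. Note that $D=n^{o(1)}$ grows faster than every power of $\ell$.

**Algorithm 1.** If $n$ is below the constant $n_0$ of Theorem 1, return $\tau=0$. Otherwise proceed as follows.

1. *Pilot.* Set aside $\lfloor n/\ell\rfloor$ calibration pairs in each group, leaving $n_a'$. Let $F_a^{\rm pil},H_a^{\rm pil}$ be their empirical functions, and put
$$t_0=\sup\{t\le1/2:\max_aH_a^{\rm pil}(t)\le0\},\qquad\hat s_a=\frac{H_a^{\rm pil}(t_0+w)-H_a^{\rm pil}(t_0-w)}{2w}.$$
Let $\hat\eta_a$ be the pilot mean of $Z$ on each of $\lceil\ell\rceil$ equal bins of $[0,1]$, and zero on empty bins. Put
$$q_a(s)=\frac{m_a}{n_a'+m_a}\{\hat\eta_a(s)-\alpha\}\mathbb I(s<t_0),$$
$$\hat v_a=\frac n{n_a'}\mathrm{Var}^{\rm pil}_a\{(Z-\alpha)\mathbb I(S<t_0)-q_a(S)\}+\frac n{m_a}\mathrm{Var}^{\rm pil}_a\{q_a(S)\}.$$

2. *Check.* Return $\tau=0$ unless $[t_0-w,t_0+w]\subset[0,1/2]$, $|\max_aH_a^{\rm pil}(t_0)|\le n^{-1/2}$, and for every $a$:
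   - $F_a^{\rm pil}(t_0)$, $\hat s_a$ and $\hat v_a$ lie in $[1/\ell,\ell]$;
   - $F_a^{\rm pil}(t_0+w)-F_a^{\rm pil}(t_0-w)\le\ell w$;
   - $|H_a^{\rm pil}(t)-H_a^{\rm pil}(t_0)-\hat s_a(t-t_0)|\le\ell w^2$ whenever $|t-t_0|\le w$.

3. *Estimate.* Let $\tilde H_a$ be the mean of $(Z-\alpha)\mathbb I(S<t_0)-q_a(S)$ over the remaining calibration pairs of group $a$, plus the mean of $q_a(S)$ over its test scores. Put $X_a=\sqrt{n/\hat v_a}\,\tilde H_a$ and $\hat\sigma_a=\sqrt{\hat v_a}/\hat s_a$.

4. *Threshold.* Return the point $\tau$ of $[0,1/2]$ nearest to
$$t_0-\delta_{\hat\sigma}(X)/\sqrt n-Dw^2 .$$

### 3.2 Why the correction works

The following heuristic explains the rate. The vector $X$ is approximately $N(\theta,I_K)$, and the oracle cutoff is approximately $t_0-M_{\hat\sigma}(\theta)/\sqrt n$. Since the FSR is an expectation, validity asks for an estimate of $M_{\hat\sigma}(\theta)$ with nonnegative bias. A bias $b$ costs regret $fb/\sqrt n$. A variance $V$ costs only order $V/n$, through curvature.

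It therefore pays to accept a variance of almost $\sqrt n$ in exchange for less bias. Estimating a function with frequencies up to $T$ without bias takes variance about $e^{T^2}$, which permits $T\approx\sqrt{\ell/2}$. The best majorant of $M_\sigma$ with these frequencies has uniform error $2B(\sigma)/T$.

### 3.3 Theory on FSR control and optimality

**Theorem 1.** For corrections satisfying (1), there is an $n_0$, not depending on $Q$, for which Algorithm 1 is valid at every sample size. Its overall FSR, computed by pooling the groups, is also at most $\alpha$ for every $Q$.

Our main result determines the price of a common cutoff.

**Theorem 2.** Let Assumption 1 hold and put $C_*=2\sqrt2\,fB(\sigma)$.

(a) Every sequence of valid common-threshold rules satisfies
$$\liminf_{n\to\infty}\sqrt{n\log n}\;\mathcal R_n(\tau)\ge C_* .$$

(b) Algorithm 1, with $A=n^{1/4}/D^2$ and the corrections of Lemma 2, satisfies $\sqrt{n\log n}\,\mathcal R_n(\tau)\to C_*$.

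For two groups, $C_*=\beta_*f\sqrt{2(\sigma_1^2+\sigma_2^2)}$.

The next proposition gives two points of comparison. The regret of FASI is its excess EPI over the same oracle.

**Proposition 1.** Under Assumption 1, both versions of FASI have regret at most $\tilde O(n^{-3/4})$, uniformly on $\mathcal N_n$. If $\tau_1,\dots,\tau_K$ are the score cutoffs of either version, then $\sqrt n\,\mathrm{Reg}(\min_a\tau_a;P)$ converges to a positive constant.

One might hope to avoid the loss at $P$ itself by accepting more loss nearby. This is possible only in part.

**Theorem 3.** Let Assumption 1 hold.

(a) The infimum of $\mathrm{Reg}(\tau;P)$ over valid common-threshold rules is $n^{-2/3+o(1)}$.

(b) There is $c>0$ such that every sequence of valid common-threshold rules with $\mathcal R_n(\tau)=O(n^{-1/2})$ satisfies, for all large $n$,
$$\mathrm{Reg}(\tau;P)\cdot\mathcal R_n(\tau)\ge\frac c{n\log n}.$$

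In particular, a rule with the minimax rate has regret of order $(n\log n)^{-1/2}$ at $P$, even if the groups are identically distributed.

### 3.4 Connections to existing work

Rava et al. (2021), Jin and Candès (2023) and Li and Zhang (2023) obtain group-wise error control through group-specific cutoffs. When several monotone constraints share one threshold, the standard solution is to take the strictest of the separate thresholds (Angelopoulos et al., 2024; Bhattacharyya, Ding and Barber, 2026). Theorem 2 and Proposition 1 show that its FSR analogue is not rate optimal. Lipton, McAuley and Chouldechova (2018) study the cost of group-blind decisions under a parity constraint. That cost arises in the population, whereas the population cost here is zero at $P$.

Nondifferentiable functionals such as a maximum have no locally asymptotically unbiased estimator (Hirano and Porter, 2012). When no unbiased estimator exists, driving the bias to zero can force the variance to diverge (Doss and Sethuraman, 1989). These results suggest a cost but give neither its rate nor its constant.

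The closest technical work is by Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). From them we take the strategy of estimating a best approximation without bias and obtaining the lower bound by duality. Cai and Low found Bernstein's constant in the minimax risk for the average absolute value of many bounded normal means. Our problem has a fixed number of parameters, a one-sided constraint over all distributions, and a variance budget determined by the curvature of the FSR.

The kernel in Lemma 2 is a deconvolution kernel in the sense of Stefanski and Carroll (1990). Step 3 uses a standard semi-supervised estimator (see Zhang, Brown and Cai, 2019). Theorem 3(b) is in the spirit of Brown and Low (1996).

## 4 An Example

Take two identical groups with $\nu_a=\mu_a=1/2$, and let $\alpha<1/6$. Let $S$ be the square of a uniform variable and let $\eta_a(s)=s$, so the scores are exact error probabilities.

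Then $F(t)=\sqrt t$, the marginal FSR is $t/3$, and $t^*=3\alpha$. Writing $u=\sqrt t$ and $u_*=\sqrt{3\alpha}$, we have $\lambda_a\alpha=u_*/2$ and

$$u-u_*=\lambda_a(t/3-\alpha)-\frac{(u-u_*)^2}{2u_*}.$$

Hence Assumption 1 holds. Direct integration gives $s_a=2\alpha f$ and $v_a=u_*\alpha(2-14\alpha/5)$, so $C_*=\beta_*\sqrt{v_a}/\alpha$. At $\alpha=0.1$, this is $C_*\approx0.86$.

## 5 Discussion

In our setting, the efficiency of FASI depends on its separate cutoffs even when the groups do not differ. A common cutoff must guard against differences that are too small to detect.

Algorithm 1 establishes attainability and is not a practical recommendation. We have not computed $n_0$, and the correction adds substantial noise. That noise is necessary: Remark 1 in the Supplement shows that attaining $C_*$ forces the cutoff to fluctuate on the scale $n^{-1/4-o(1)}$ somewhere in $\mathcal N_n$. Our results concern one selected class, a fixed number of groups and control in expectation. We do not treat a growing number of groups or control of the FSP with high probability.

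---

# Supplementary Material

Section A collects preliminaries. Section B proves the upper bounds, Section C the lower bounds, and Section D Proposition 1. Throughout, $n$ is sufficiently large and $c,C$ denote positive constants.

## A Preliminaries

### A.1 Approximation lemmas

**Lemma 1.** The constant $B(\sigma)$ is positive, finite and continuous in $\sigma$, and $B(\sigma)\le C\|\sigma\|_\infty$. The infimum defining it is attained. Moreover,

$$B(\sigma)=\sup\Big\{\int M_\sigma\varphi:\ \varphi\in\mathcal V,\ \int|\varphi|=1\Big\},\tag{A.1}$$

where $\mathcal V$ consists of the real Schwartz functions whose Fourier transforms vanish on a neighborhood of the closed unit ball. For $K=2$, $B(\sigma)=\beta_*|\sigma|/2$, where $|\cdot|$ is the Euclidean norm.

*Proof.* Convolve the Lipschitz function $M_\sigma$ with a real Schwartz function of integral one and spectrum in the unit ball. The result is within bounded distance of $M_\sigma$, so $B(\sigma)<\infty$.

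Let $B'$ be the supremum in (A.1). If $g-M_\sigma$ is bounded and $g$ has spectrum in the ball, then $\int g\varphi=0$ for $\varphi\in\mathcal V$. Hence $B'\le B(\sigma)$.

By the Hahn–Banach theorem in $L^1$, there is $r\in L^\infty$ with $\|r\|_\infty=B'$ and $\int(M_\sigma-r)\varphi=0$ on $\mathcal V$. Thus $M_\sigma-r$ has spectrum in the ball, and so agrees almost everywhere with a smooth function. This proves (A.1) and attainment. It also gives $B(\sigma)>0$, since $M_\sigma$ is not smooth.

After a change of variables, $B(\sigma)$ is the distance from $\max_ax_a$ to the functions with spectrum in $\{\omega:\sum_a\sigma_a^2\omega_a^2\le1\}$. It is therefore nondecreasing in each $\sigma_a$. It is also homogeneous of degree one. Continuity and the upper bound follow.

For $K=2$, $M_\sigma(x)$ is a linear function plus $|\sigma|\,|u\cdot x|/2$ for a unit vector $u$. By the Paley–Wiener–Schwartz theorem, an approximant of $|u\cdot x|$ restricts to a function of exponential type at most one on the line $\mathbb Ru$. Conversely, any such approximant $g$ of the absolute value gives the approximant $g(u\cdot x)$. ∎

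**Lemma 2.** Let $T=\sqrt{2\log A}-1$. There are corrections satisfying (1) with $b_\sigma\le2B(\sigma)/T$ everywhere.

*Proof.* Let $g$ attain $B(\sigma)$ and set $g_T(x)=\{g(Tx)+B(\sigma)\}/T$. Its spectrum lies in the ball of radius $T$, and $0\le g_T-M_\sigma\le2B(\sigma)/T$.

Fix a smooth $\chi$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Let $k$ have Fourier transform $\chi(|\omega|-T)e^{|\omega|^2/2}$, and put $\delta_\sigma=g_T*k$. The convolution of $k$ with the standard normal density has transform $1$ near the spectrum of $g_T$. Hence $\mathbb E\delta_\sigma(\theta+G)=g_T(\theta)$.

Integration by parts in the inversion formula gives

$$(1+|y|^2)^{K+1}|\nabla^jk(y)|\le CT^Ce^{(T+1)^2/2}=\tilde O(A),\qquad j\le3 .$$

Also $|g_T(x-y)-g_T(x)|\le C\|\sigma\|_\infty(1+|y|)$. Since $\int k=1$ and $\int\nabla^jk=0$ for $j\ge1$, integrating this difference against $k,\nabla^2k,\nabla^3k$ gives the norm bounds in (1). ∎

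### A.2 Empirical processes and the oracle

We use the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) in the following form. Let $\mathbb Q$ be the empirical law of between $\lfloor n/\ell\rfloor$ and $Cn$ independent draws from any $Q_a$. With probability at least $1-n^{-3}$,

$$|\mathbb Q(E)-Q_a(E)|=\tilde O\Big(\sqrt{\min\{\mathbb Q(E),Q_a(E)\}/n}+1/n\Big)\tag{A.2}$$

simultaneously for all sets $E=\{S\in I\}$ and $E=\{S\in I,Z=1\}$ with $I$ an interval. We then call the sample *typical*. Atypical samples contribute $O(n^{-3})$ to expectations of bounded quantities.

Suppose Assumption 1 holds and $Q\in\mathcal N_n$. The differences $F_a^Q-F_a$ and $H_a^Q-H_a$ have increments $\tilde O(P_a(S\in I)/\sqrt n)$ over any interval $I$. Together with (A.2), this gives the following fact.

**(E)** For a typical sample, the empirical versions of $F_a,H_a$ differ from $F_a,H_a$ by $\tilde O(n^{-1/2})$ uniformly. These differences have increments $\tilde O(\sqrt{d/n}+1/n)$ over every interval of length $d$ that lies near $t^*$ or has $t^*$ as an endpoint.

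Put $e_a=H_a^Q(t^*)/s_a=\tilde O(n^{-1/2})$. On a fixed neighborhood of $t^*$, the function $H_a^Q$ is strictly increasing, with its zero at $t^*-e_a+\tilde O(1/n)$. It is positive to the right of that neighborhood. Therefore

$$t(Q)=t^*-\max_ae_a+\tilde O(1/n),\qquad F^Q(t(Q))=F^Q(t^*)-f\max_ae_a+\tilde O(1/n).\tag{A.3}$$

## B Proofs of the Upper Bounds

We repeatedly use $Dw\to0$ and $\tilde O(\sqrt{w/n})=o(w^2)$. The latter holds because $nw^3\ge D^3$.

### B.1 Proof of Theorem 1

Here $Q$ is arbitrary. Condition on typical pilot samples that pass the check.

*The mean of the cutoff.* The estimate $\tilde H_a$ is unbiased for $H_a^Q(t_0)$. Put

$$\theta=\mathbb EX,\qquad\bar e=\max_aH_a^Q(t_0)/\hat s_a=M_{\hat\sigma}(\theta)/\sqrt n .$$

The check and (A.2) give $\bar e=\tilde O(n^{-1/2})$.

The functions defining $\hat v_a$ are bounded and are constant on each of $O(\ell)$ cells $\{S\in I,Z=z\}$. By (A.2), $n\mathrm{Var}(\tilde H_a)=\hat v_a+\tilde O(n^{-1/2})$. Thus $X-\theta$ has covariance $I_K+\tilde O(n^{-1/2})$. It is a sum of $O(n)$ independent centered vectors, each of norm $\tilde O(n^{-1/2})$.

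Replace these vectors one at a time by Gaussian vectors with the same covariances, using a third-order Taylor bound. Then adjust the total covariance to $I_K$, using a second-order bound. By (1),

$$\mathbb E\delta_{\hat\sigma}(X)=\mathbb E\delta_{\hat\sigma}(\theta+G)+\tilde O(A/\sqrt n).$$

By Hoeffding's inequality, $|X-\theta|=\tilde O(1)$ with probability $1-O(n^{-3})$. In that case $\delta_{\hat\sigma}(X)=\tilde O(A)$, so $|\tau-t_0|\le w$ and the projection in Step 4 is inactive. The unprojected cutoff is always $\tilde O(1)$. Consequently

$$\mathbb E\tau=t_0-\bar e-b_{\hat\sigma}(\theta)/\sqrt n-Dw^2+\tilde O(w^2).\tag{B.1}$$

*Linearizing the FSP.* Suppose the test samples are typical and $|\tau-t_0|\le w$. The check and (A.2) show that the window $[t_0-w,t_0+w)$ has $Q_a$-mass $\tilde O(w)$. Applying (A.2) to both the pilot and the test sample gives

$$\hat F_a(\tau)=F_a^Q(t_0)+\tilde O(w),\qquad\hat H_a(\tau)=\hat H_a(t_0)+\hat s_a(\tau-t_0)+\tilde O(w^2),$$

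with $F_a^Q(t_0)\ge1/(2\ell)$. Define

$$W_a=\hat H_a(t_0)-H_a^Q(t_0)+\hat s_a(\tau-t_0+\bar e).$$

On the present event $W_a=\tilde O(w)$. Since $H_a^Q(t_0)\le\hat s_a\bar e$, we have $\hat H_a(\tau)\le W_a+\tilde O(w^2)$. Therefore

$$\mathrm{FSP}_a(\tau)-\alpha\le W_a/F_a^Q(t_0)+\tilde O(w^2).$$

The pooled FSP satisfies the same bound with first term $\sum_a\pi_aW_a/F^Q(t_0)$.

*Conclusion.* By (B.1) and $b_{\hat\sigma}\ge0$, we have $\mathbb EW_a\le-Dw^2/(2\ell)$. This dominates every $\tilde O(w^2)$ term. Hence each conditional FSR, including the pooled one, is at most $\alpha-1/n$.

The same bound holds when the check fails, because nobody is selected. Atypical pilots have probability $O(n^{-3})$, so each unconditional FSR is at most $\alpha$ for $n\ge n_0$. No constant in this argument depends on $Q$. For $n<n_0$, nobody is selected. ∎

### B.2 Proof of the upper bound in Theorem 2(b)

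Let $Q\in\mathcal N_n$ and let the pilots be typical. For now, $A$ and the corrections are arbitrary subject to (1).

By (E) and Assumption 1(b), $t_0=t^*+\tilde O(n^{-1/2})$. Scores are almost surely distinct, so $|\max_aH_a^{\rm pil}(t_0)|\le1/\lfloor n/\ell\rfloor$. Taylor's theorem and (E) give

$$H_a^{\rm pil}(t)-H_a^{\rm pil}(t_0)=s_a(t-t_0)+O(w^2),\qquad|t-t_0|\le w .$$

The same expansion holds for $F_a^{\rm pil}$, and for a typical $\hat F_a$, with slope $f_a$. In particular $\hat s_a=s_a+O(w)$.

In $L^1(P_a)$, the function $\hat\eta_a$ is within $\tilde O(n^{-1/2})$ of the bin averages of $\eta_a$. These averages converge to $\eta_a$, because continuous functions are dense in $L^1(P_a)$. All these functions are bounded, so

$$\hat v_a\to\frac1{\nu_a}\Big\{\mathbb E\xi_a^2+\frac{\nu_a^2\,\mathbb E\zeta_a^2}{(\nu_a+\mu_a)^2}\Big\}+\frac{\mu_a\mathbb E\zeta_a^2}{(\nu_a+\mu_a)^2}=v_a .$$

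Thus the check passes and $\hat\sigma\to\sigma$, uniformly over $Q\in\mathcal N_n$ and typical pilots.

Since $H_a^Q(t_0)=s_a(e_a+t_0-t^*)+\tilde O(1/n)$, equation (A.3) yields $t(Q)=t_0-\bar e+\tilde O(w/\sqrt n)$. Given the pilots, $\mathbb E\hat F(\tau)=F^Q(t_0)+f\,\mathbb E(\tau-t_0)+O(w^2)$. Combining these facts with (B.1),

$$\mathrm{Reg}(\tau;Q)=\frac f{\sqrt n}\,\mathbb E\{b_{\hat\sigma}(\theta);\ \text{pilots typical}\}+O(Dw^2).\tag{B.2}$$

Now take $A=n^{1/4}/D^2$ and the corrections of Lemma 2. Then $T\sim\sqrt{\ell/2}$ and $Dw^2=n^{-1/2}/D$. Hence $\mathcal R_n(\tau)\le(C_*+o(1))/\sqrt{n\ell}$. The matching lower bound is part (a), proved in Section C.3. ∎

### B.3 Proof of the upper bound in Theorem 3(a)

Take $A=n^{1/6}$. Let $\Pi$ project onto the orthogonal complement of $(1/\sigma_1,\dots,1/\sigma_K)$, and let $\bar M(x)=\mathbb EM_\sigma(x+G)$. Define

$$\delta_\sigma(x)=\bar M(x)-\mathbb E\bar M(G)+C_1\|\sigma\|_\infty\Big\{A^{-1}+A\big(1-2^{(K-1)/2}e^{-|\Pi x|^2/2}\big)\Big\}.$$

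The norm bounds in (1) are immediate.

The function $\mathbb E\bar M(\theta+G)-\mathbb E\bar M(G)-M_\sigma(\theta)$ depends only on $\Pi\theta$. It is bounded, Lipschitz and zero at the origin, so its absolute value is at most $C\|\sigma\|_\infty\min(|\Pi\theta|,1)$. At $x=\theta+G$, the expression in braces has mean

$$A^{-1}+A(1-e^{-|\Pi\theta|^2/4})\ge2(1-e^{-|\Pi\theta|^2/4})^{1/2}\ge c\min(|\Pi\theta|,1).$$

For a large constant $C_1$ we therefore have $0\le b_\sigma(\theta)\le C\|\sigma\|_\infty(A^{-1}+A|\Pi\theta|^2)$. In particular, Theorem 1 applies.

Under $P$, typical pilots give $\hat\sigma_a\theta_a=\sqrt n(t_0-t^*)+\tilde O(w)$ for every $a$. With $\Pi$ formed from $\hat\sigma$, this gives $|\Pi\theta|=\tilde O(w)$, and so $b_{\hat\sigma}(\theta)=O(1/A)$. By (B.2), $\mathrm{Reg}(\tau;P)=O(D^3n^{-2/3})$. ∎

## C Proofs of the Lower Bounds

Fix a valid rule, write $M=M_\sigma$, and put

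$$\Delta=\tau-t^*,\qquad U=\sqrt n\,\{\hat F(t^*)-\hat F(\tau)\}/f .$$

The statistic $U$ does not involve the test labels, and $|U|\le\sqrt n/f$. For $Q\in\mathcal N_n$, (A.3) and (E) give

$$\mathrm{Reg}(\tau;Q)=f\Big(\frac{\mathbb E_QU}{\sqrt n}-\max_ae_a\Big)+\tilde O(1/n),\qquad\mathbb E_QU^2\le Cn\,\mathbb E_Q\Delta^2+\tilde O(1/n).\tag{C.1}$$

At $Q=P$, the first relation has no remainder.

### C.1 A consequence of validity

**Lemma 3.** Let $N_a(t)$ be the increment from $t^*$ to $t$ of $(\hat F-F)-(f/s_a)(\hat H_a-H_a)$. For every $a$ and $Q\in\mathcal N_n$,

$$f\,\mathbb E_QU/\sqrt n\ge fe_a+c\,\mathbb E_Q\Delta^2-\mathbb E_QN_a(\tau)-\tilde O(1/n).\tag{C.2}$$

Moreover,

$$\mathbb E_Q|N_a(\tau)|=\tilde O\big(n^{-1/2}\,\mathbb E_Q|\Delta|^{1/2}+1/n\big).\tag{C.3}$$

*Proof.* The bound (C.3) follows from (E). For (C.2), choose $t_1\in(0,t^*)$ with $F(t_1)+\lambda_a\alpha<F(t^*)$ for all $a$. Assume the test samples are typical and write $d=|t-t^*|$.

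On $[t_1,1/2]$, the function $F_a$ is bounded away from zero, and both $H_a(t)$ and $F_a(t)-F_a(t^*)$ are $O(d)$. Expanding the ratio gives

$$\mathrm{FSP}_a(t)-\alpha=\frac{H_a(t)}{F_a(t)}+\frac{\hat H_a(t)-H_a(t)}{F_a(t^*)}+\tilde O\Big(\frac d{\sqrt n}+\frac1n\Big).$$

Apply Assumption 1(c), and absorb the term $\tilde O(d/\sqrt n)$ into $c_0d^2/2+\tilde O(1/n)$. This yields

$$\hat F(t)-\lambda_a\{\mathrm{FSP}_a(t)-\alpha\}\le\hat F(t^*)-\frac f{s_a}\hat H_a(t^*)-cd^2+N_a(t)+\tilde O(1/n).$$

For $t<t_1$, the left side is at most $F(t_1)+\lambda_a\alpha+o(1)$ and the right side is at least $F(t^*)-c-o(1)$. After decreasing $c$, the inequality therefore holds on all of $[0,1/2]$. Set $t=\tau$, take expectations and use $\mathrm{FSR}_a\le\alpha$. ∎

### C.2 A least favorable family

For $\theta\in\Theta=\{\theta:|\theta|\le\ell^2\}$, define $Q_\theta$ by

$$\frac{dQ_{\theta,a}}{dP_a}=1+\frac{\theta_ah_a}{\sqrt n},\qquad h_a=\frac1{\sqrt{v_a}}\Big(\frac{\xi_a}{\nu_a}+\frac{\zeta_a}{\nu_a+\mu_a}\Big).$$

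The function $h_a$ is bounded and centered, so $Q_\theta\in\mathcal N_n$. A test score has likelihood ratio $1+\theta_a\bar h_a/\sqrt n$, where $\bar h_a=\zeta_a/\{(\nu_a+\mu_a)\sqrt{v_a}\}$. Since $\xi_a$ and $\zeta_a$ are orthogonal under $P_a$,

$$\nu_a\mathbb Eh_a^2+\mu_a\mathbb E\bar h_a^2=1,\qquad e_a=\sigma_a\theta_a/\sqrt n .$$

Let $L_\theta$ be the likelihood ratio of the observed data under $Q_\theta$ against $P$. Independent randomization by the rule does not change it. The next lemma says that the mean of $U$ has almost no high frequencies.

**Lemma 4.** Fix $p\in(0,1/4]$ and $\varepsilon\in(0,1/2)$. Put $T^2=(1+\varepsilon)(2p+\varepsilon)\ell$ and $\gamma(\theta)=e^{-\varepsilon|\theta|^2/2}$. Suppose $\sup_\Theta\mathbb E_\theta|U|=O(n^p)$. Let $\psi$ be a signed measure with total variation $O(1)$ whose Fourier transform vanishes on $\{|\omega|\le T\}$. Then

$$\int_\Theta\gamma(\theta)\,\mathbb E_\theta U\,d\psi(\theta)=\tilde O(n^{-\varepsilon/2}).$$

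*Proof.* In group $a$, list the values of $h_a$ on the calibration pairs and of $\bar h_a$ on the test scores. Let $\Xi_a$ be their sum divided by $\sqrt n$, and $V_a$ their sum of squares divided by $n$. Then $\mathbb E_\theta\Xi=\theta$ and $\mathbb E_\theta V_a=1+O(\ell^2/\sqrt n)$. Consider the event

$$\mathcal E=\{|\Xi|\le\ell,\ \max_a|V_a-1|\le\ell^3/\sqrt n\}.$$

For every $\theta\in\Theta$,

$$\gamma(\theta)\,Q_\theta(\mathcal E^c)\le Ce^{-c\ell^2}.\tag{C.4}$$

This follows from Hoeffding's inequality if $|\theta|\le\ell/2$, and from the size of $\gamma$ otherwise.

On $\mathcal E$, expanding the logarithm gives $L_\theta=L_\theta^0\{1+\tilde O(n^{-1/2})\}$ uniformly on $\Theta$, where $L_\theta^0=e^{\theta\cdot\Xi-|\theta|^2/2}$. With $\kappa=1+\varepsilon$,

$$\gamma(\theta)L_\theta^0=e^{|\Xi|^2/(2\kappa)}\,e^{-\kappa|\theta-\Xi/\kappa|^2/2}.$$

Write the last factor as a Fourier integral and use the assumption on $\psi$. We obtain

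$$\Big|\int_{\mathbb R^K}\gamma L^0_\theta\,d\psi\Big|\le Ce^{|\Xi|^2/(2\kappa)}\int_{|\omega|>T}e^{-|\omega|^2/(2\kappa)}d\omega=\tilde O(n^{-p-\varepsilon/2})\int_{\mathbb R^K}\gamma L_\theta^0\,d\theta .$$

On $\mathcal E$ we have $L_\theta^0\le e^{\ell^2/2}$, so the complement of $\Theta$ contributes $O(n^{-3})$ to both sides. Hence, on $\mathcal E$,

$$\Big|\int_\Theta\gamma L_\theta\,d\psi\Big|\le\tilde O(n^{-p-\varepsilon/2})\int_\Theta\gamma L_\theta\,d\theta+\tilde O(n^{-1/2})\int_\Theta\gamma L_\theta\,d|\psi|+O(n^{-3}).$$

Multiply by $|U|\mathbb I_{\mathcal E}$ and take expectations under $P$. The result is $\tilde O(n^{-\varepsilon/2}+n^{p-1/2})=\tilde O(n^{-\varepsilon/2})$. The contribution of $\mathcal E^c$ is negligible by (C.4). ∎

### C.3 Proof of Theorem 2(a)

Put $b=\sqrt n\,\mathcal R_n(\tau)/f$. It suffices to consider subsequences on which $b$ is bounded above.

By Young's inequality, (C.3) is at most $(c/2)\mathbb E_Q\Delta^2+\tilde O(n^{-2/3})$. Use (C.1), and apply (C.2) to the group with the largest $e_a$. For all $\theta\in\Theta$,

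$$c\sqrt n\,\mathbb E_\theta\Delta^2-\tilde O(n^{-1/6})\le\mathbb E_\theta U-M(\theta)\le b+\tilde O(n^{-1/2}).\tag{C.5}$$

Thus $\mathbb E_\theta\Delta^2=O(n^{-1/2})$, and (C.1) gives $\mathbb E_\theta U^2=O(\sqrt n)$. Lemma 4 applies with $p=1/4$.

By Lemma 1, choose $\varphi\in\mathcal V$ with $\int|\varphi|=1$ and $\int M\varphi\ge B(\sigma)-\varepsilon$. Since $\int\varphi=0$, its negative part has mass $1/2$. Let $\psi$ have density $T^K\varphi(T\theta)$. Homogeneity of $M$ and dominated convergence give

$$\int_\Theta\gamma M\,d\psi\ge\frac{B(\sigma)-\varepsilon-o(1)}T .$$

On the other hand, Lemma 4 and (C.5) give

$$\int_\Theta\gamma M\,d\psi=\int_\Theta\gamma\,(M-\mathbb E_\theta U)\,d\psi+\tilde O(n^{-\varepsilon/2})\le\frac b2+o(1/T).$$

Therefore

$$\liminf\sqrt\ell\,b\ge\frac{2\{B(\sigma)-\varepsilon\}}{\sqrt{(1+\varepsilon)(1/2+\varepsilon)}}.$$

Letting $\varepsilon\downarrow0$ gives $\liminf\sqrt\ell\,b\ge2\sqrt2B(\sigma)$. ∎

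**Remark 1.** Suppose $\sup_{\mathcal N_n}\mathbb E_Q\Delta^2=O(n^{2p-1})$ along a subsequence, for some $p\in(0,1/4)$. Then Lemma 4 applies with this $p$, and the same proof gives the larger constant $C_*/(2\sqrt p)$. A rule attaining $C_*$ must therefore have $\sup_{\mathcal N_n}\mathbb E_Q\Delta^2\ge n^{-1/2-o(1)}$.

### C.4 Proof of Theorem 3(b)

Here $b=O(1)$, so (C.5) holds and Lemma 4 applies with $p=\varepsilon=1/4$. Theorem 2(a) gives $b\ge c/T$.

Let $u=(1,-1,0,\dots,0)$, and fix a real Schwartz function $k$ whose Fourier transform is $1$ on the unit ball. For $0<y\le1$, put

$$\varphi_y(z)=k(z-yu)+k(z+yu)-2k(z).$$

Taylor's theorem gives $\int(1+|z|)|\varphi_y(z)|\,dz\le Cy^2$.

Let $\psi$ consist of unit masses at $\pm yu/T$, a mass $-2$ at the origin, and the density $-T^K\varphi_y(T\theta)$. Its Fourier transform vanishes on the ball of radius $T$.

By (C.5), the atoms contribute at least $cy/T-2\mathbb E_PU-\tilde O(n^{-1/6})$ to the integral in Lemma 4. Since $|\mathbb E_\theta U|\le C|\theta|+2b$, the density contributes at most $Cy^2(1/T+b)\le C'y^2b$ in absolute value. Thus

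$$2\mathbb E_PU\ge cy/T-C'y^2b-\tilde O(n^{-1/8}).$$

Take $y=c'/(Tb)$ with $c'$ sufficiently small. Then $b\,\mathbb E_PU\ge c''/\ell$ for large $n$. Finally, $\mathrm{Reg}(\tau;P)\,\mathcal R_n(\tau)=f^2b\,\mathbb E_PU/n$. ∎

### C.5 Proof of the lower bound in Theorem 3(a)

*Regret controls the variance at $P$.* Average (C.2) at $Q=P$ with weights $\pi_af_a/f$. The averaged noise term is the increment from $t^*$ to $\tau$ of

$$\sum_a\pi_a\{(\hat F_a-F_a)-(f_a/s_a)(\hat H_a-H_a)\}.$$

Fix a small $d_0>0$. By (E), the event $|\Delta|>d_0$ contributes $\tilde O(\mathbb E_P|\Delta|/\sqrt n+1/n)$ to the mean of this term.

On the event $|\Delta|\le d_0$, condition on the observed data and the randomization. This replaces each test label by $\eta_a(S)$. The $a$th increment becomes

$$\int_{t^*}^\tau k_a\,d(\hat F_a-F_a),\qquad k_a(s)=1-\frac{f_a}{s_a}\{\eta_a(s)-\alpha\}.$$

Because $s_a=f_a\{\eta_a(t^*)-\alpha\}$, the continuously differentiable function $k_a$ vanishes at $t^*$. Integration by parts bounds the integral by $C|\Delta|\,\|\hat F_a-F_a\|_\infty$.

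The mean noise is therefore $\tilde O(\mathbb E_P|\Delta|/\sqrt n+1/n)$ in total. Absorbing it into the quadratic term in (C.2) gives

$$\mathrm{Reg}(\tau;P)\ge c\,\mathbb E_P\Delta^2-\tilde O(1/n).$$

Put $\rho=\mathrm{Reg}(\tau;P)+\ell^{C_2}/n$ with $C_2$ large. Then $n\rho\ge\ell$ and

$$\mathbb E_P\Delta^2\le C\rho,\qquad\mathbb E_PU^2\le Cn\rho,\qquad\mathbb E_PU\le C\sqrt n\rho .$$

*A second difference.* For $0<x\le1$, let $L_\pm$ and $\mathbb E_\pm$ correspond to $\theta=\pm xu$, with $u$ as in Section C.4. By independence, there are numbers $y_i\ge0$ with sum $2x^2$ such that

$$\mathbb E_PL_\pm^2=\prod_i(1+y_i)\le e^2,\qquad\mathbb E_PL_+L_-=\prod_i(1-y_i).$$

Expanding these products gives $\mathbb E_P(L_++L_--2)^2\le4\{\cosh(2x^2)-1\}\le Cx^4$. By the Cauchy–Schwarz inequality,

$$\mathbb E_+U+\mathbb E_-U-2\mathbb E_PU\le Cx^2\sqrt{n\rho},\qquad\mathbb E_\pm|\Delta|^{1/2}\le C\rho^{1/4}.$$

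Apply (C.2) and (C.3) to group 1 under the plus sign and to group 2 under the minus sign. This gives $\mathbb E_\pm U\ge cx-\tilde O(\rho^{1/4})$. Hence

$$cx\le Cx^2\sqrt{n\rho}+\tilde O(\sqrt n\rho+\rho^{1/4}).$$

Take $x=c/(2C\sqrt{n\rho})$, which is at most $1$ for large $n$. With $z=\sqrt n\,\rho^{3/4}$, the inequality becomes $1\le\tilde O(z^2+z)$. Thus $\rho\ge n^{-2/3}\ell^{-C}$. Since $\rho-\mathrm{Reg}(\tau;P)=\tilde O(1/n)$, a bound of the same form holds for $\mathrm{Reg}(\tau;P)$, uniformly over valid rules. ∎

## D Proof of Proposition 1

Let $\Gamma_a(t)$ be the calibration frequency of $\{S<t,Z=1\}$ in group $a$, minus $\alpha$ times the frequency of $\{S<t\}$. The second frequency is computed from the test sample in the basic version of FASI, and from both samples in the stable version. In either case $\mathbb E_Q\Gamma_a=H_a^Q$.

FASI selects up to the largest observed score at which its estimated FSP is at most $\alpha$, subject to the cap $1/2$. This criterion has the form $\Gamma_a(t)+O(1/n)\le0$.

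Let $Q\in\mathcal N_n$ and let the samples be typical. Then $\Gamma_a=H_a+\tilde O(n^{-1/2})$ uniformly, and the gaps between observed scores near $t^*$ are $\tilde O(1/n)$. Hence $\tau_a=t^*+\tilde O(n^{-1/2})$. On this range, (E) gives $\Gamma_a(t)=\Gamma_a(t^*)+s_a(t-t^*)+\tilde O(n^{-3/4})$, and likewise for $\hat F_a$ with slope $f_a$. Therefore

$$\tau_a=t^*-\frac{\Gamma_a(t^*)}{s_a}+\tilde O(n^{-3/4}),\qquad\mathbb E_Q\hat F_a(\tau_a)=F_a^Q(t^*)-f_ae_a+\tilde O(n^{-3/4}).$$

Sum the second relation with weights $\pi_a$ and compare with (A.3). Since $e_a\le\max_be_b$, the regret is at most $\tilde O(n^{-3/4})$.

The same expansions give

$$\mathrm{Reg}(\min_a\tau_a;P)=f\,\mathbb E_P\max_a\{\Gamma_a(t^*)/s_a\}+\tilde O(n^{-3/4}).$$

Under $P$, the variables $\sqrt n\,\Gamma_a(t^*)$ are independent and centered, have bounded variances, and converge to nondegenerate normal laws. By uniform integrability, the rescaled expected maximum converges to the expected maximum of $K$ independent centered normal variables. This limit is positive because $K\ge2$. ∎
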